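\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\In}{\mathcal{I}_n}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Chance constrained problems: a short proof of the bilevel error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint can be expressed through the solutions of a one-dimensional convex problem. Laguel, Malick and van Ackooij turned this fact into an exact penalty method, whose main theorem is a uniform error bound for that problem. We prove the bound in a few lines, from the slope at the nearest minimizer, without computing any quantile. The proof also shows that the stated constant must be capped at $1$, which matters only when the probability level exceeds $1-\frac1{2n}$ for $n$ samples. The capped constant is optimal, and the exact penalization holds with its original threshold.
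\end{abstract}

\section{Introduction}

Chance constraints ask that a decision meet an uncertain requirement with a prescribed probability. They go back to Charnes and Cooper~\cite{CC}; see~\cite{Prekopa} for the general theory. Given a level $p\in[0,1)$, the problem reads
\begin{equation}\label{eq:ccp}
\min_{x\in\X}\ f(x)\qquad\text{s.t.}\qquad \mathbb{P}[g(x,\xi)\le 0]\ge p,
\end{equation}
where $\X\subset\R^d$, the functions $f$ and $g$ are real-valued, and $\xi$ is a random vector.

Laguel, Malick and van Ackooij~\cite{LMA} recast~\eqref{eq:ccp} as a bilevel problem whose lower level is the superquantile problem of Rockafellar and Uryasev~\cite{RU}. (See~\cite{PL} for an earlier bilevel treatment of the value-at-risk, and~\cite{LJJ} for exact penalties based on another formulation.) The result that they single out as their main technical one, \cite[Th.~4]{LMA}, concerns a sample of size $n$. It bounds the lower-level optimality gap from below by an explicit multiple of the distance to the lower-level solutions. Its proof expands the gap around the $p$-quantile. It then treats four cases, according to the side of the quantile and to whether $np$ is an integer, with the help of two neighbouring quantiles.\footnote{Numbering and comments refer to the 2021 preprint. We have not consulted its later journal version.}

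The closest earlier result that we know comes from statistics. Up to a factor, the gap is the excess risk of the pinball loss. Steinwart and Christmann~\cite[Prop.~4.1 and Lem.~4.3]{SC} compute this excess risk on each side of the quantile interval for general distributions, and for $p>0$ the capped bound below can be deduced from their formulas. One could also combine the one-sided derivatives of the pinball risk (see e.g.~\cite[Th.~2]{Valadier}) with the theory of weak sharp minima of Burke and Ferris~\cite{BF}. We borrow from that theory the classical idea of projecting onto the solution set and using convexity from there.

In this paper, we give a direct proof that uses none of these results. The simplification is that the minimizers never have to be located. The lower objective has only $n+1$ possible slopes, whatever the data, and the slope leaving the nearest minimizer cannot be zero. This one argument covers both sides, all levels $p$, and tied sample values. It also corrects the statement: the inequality of~\cite[Th.~4]{LMA} is false when $p>1-\frac1{2n}$ and the lower-level variable exceeds every sampled value of $g$. We prove it, with its original constant, in all other cases.

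Section~\ref{sec:bilevel} recalls the bilevel formulation. Section~\ref{sec:penalty} proves the error bound, examines its constant, and derives the exact penalization.

\section{The bilevel view of chance constraints}\label{sec:bilevel}

This section sets the notation, which is that of~\cite{LMA}. Assuming $g(x,\xi)$ integrable for each $x\in\X$, we define the lower objective and its solution set by
\begin{equation}\label{eq:G}
G(x,s)=s+\frac1{1-p}\,\mathbb{E}\big[\max(g(x,\xi)-s,0)\big],
\qquad S(x)=\argmin_{s\in\R}G(x,s).
\end{equation}
Their role is explained by the following reformulation~\cite[Th.~3]{LMA}. We include the standard argument (cf.~\cite{Valadier}) for completeness; Section~\ref{sec:penalty} does not depend on it. The level $p=0$, where the chance constraint is void, is left out of this statement only.

\begin{proposition}
Let $p\in(0,1)$. The least element of $S(x)$ is the $p$-quantile of $g(x,\xi)$, and~\eqref{eq:ccp} has the same feasible and optimal decisions $x$ as
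\[
\min_{x\in\X,\ \eta\in\R}\ f(x)\qquad\text{s.t.}\qquad \eta\le0,\quad \eta\in S(x).
\]
\end{proposition}

\begin{proof}
The distribution function $F$ of $g(x,\xi)$ is nondecreasing and right-continuous, so $\{u:F(u)\ge p\}=[Q,\infty)$, where $Q$ is the $p$-quantile. Since $\mathbb{E}[\max(g(x,\xi)-s,0)]=\int_s^\infty(1-F(u))\,du$, we have
\[
G(x,t)-G(x,s)=\frac1{1-p}\int_s^t(F(u)-p)\,du .
\]
Thus $G(x,\cdot)$ is strictly decreasing up to $Q$ and nondecreasing afterwards, which gives $Q=\min S(x)$. The chance constraint $F(0)\ge p$ is therefore equivalent to $\min S(x)\le0$.
\end{proof}

\section{Error bound and exact penalization}\label{sec:penalty}

From now on, $p\in[0,1)$ and $\xi$ follows the empirical distribution of a sample $\xi_1,\dots,\xi_n$. We write $d_A$ for the distance to a set $A\subset\R$. The value function and the constant of~\cite{LMA} are
\[
h(x,\eta)=G(x,\eta)-\min_{s\in\R}G(x,s),
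\qquad
\delta=\begin{cases}\dfrac1{n(1-p)}&\text{if }p\in\In,\\[2ex]
\dfrac{d_{\In}(p)}{1-p}&\text{otherwise,}\end{cases}
\]
where $\In=\{0,\frac1n,\dots,\frac{n-1}n\}$. Set $\sigma_k=(k/n-p)/(1-p)$ for $k=0,\dots,n$. The definition of $\delta$ gives at once
\begin{equation}\label{eq:slopes}
|\sigma_k|\ge\delta\quad\text{whenever $k<n$ and $\sigma_k\neq0$},
\qquad\text{while}\qquad\sigma_n=1 .
\end{equation}

\subsection{Growth of the value function}

\begin{theorem}\label{thm:main}
For all $(x,\eta)\in\X\times\R$,
\[
h(x,\eta)\ \ge\ \min(\delta,1)\;d_{S(x)}(\eta).
\]
If $\eta\le\max_i g(x,\xi_i)$, then $\min(\delta,1)$ can be replaced by $\delta$.
\end{theorem}

\begin{proof}
Fix $x$ and put $a_i=g(x,\xi_i)$. The function
\[
G(x,s)=s+\frac1{n(1-p)}\sum_{i=1}^n\max(a_i-s,0)
\]
is convex and piecewise affine in $s$. On a piece with $k$ of the $a_i$ to its left, counted with multiplicity, its slope is $1-\frac{n-k}{n(1-p)}=\sigma_k$. As $\sigma_0\le0<\sigma_n$, the closed set $S(x)$ is nonempty.

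We may assume $\eta\notin S(x)$. Let $q$ be the point of $S(x)$ nearest to $\eta$, and let $\sigma_k$ be the slope of the piece that leaves $q$ towards $\eta$. Along this piece the function cannot fall, since $q$ is a minimizer, and it cannot stay constant, since $q$ is the nearest one. Hence $\sigma_k(\eta-q)>0$. A convex function lies above the line extending any of its pieces, so
\begin{equation}\label{eq:key}
h(x,\eta)=G(x,\eta)-G(x,q)\ \ge\ \sigma_k(\eta-q)=|\sigma_k|\;d_{S(x)}(\eta).
\end{equation}
Both claims now follow from~\eqref{eq:slopes}, because $k=n$ forces $\eta>q\ge\max_ia_i$.
\end{proof}

\subsection{The best constant}

We now compare Theorem~\ref{thm:main} with~\cite[Th.~4]{LMA}, which asserts that $h(x,\eta)\ge\delta\,d_{S(x)}(\eta)$ everywhere. If $p\le1-\frac1n$, then $(1-p)\delta\le\frac1n\le1-p$. If $p>1-\frac1n$, then $(1-p)\delta=\frac1n-(1-p)$. It follows that
\[
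\delta\le1\iff p\le1-\tfrac1{2n},
\]
and in this range the two statements coincide. The next proposition shows that the original inequality fails in every case not covered by Theorem~\ref{thm:main}, and that the capped constant cannot be improved.

\begin{proposition}\label{prop:sharp}
Fix $x\in\X$ and put $a_i=g(x,\xi_i)$.
\begin{itemize}
\item[(i)] If $p>1-\frac1{2n}$ and $\eta>\max_ia_i$, then $h(x,\eta)=d_{S(x)}(\eta)<\delta\,d_{S(x)}(\eta)$.
\item[(ii)] If the $a_i$ are distinct, then $\min(\delta,1)$ is the largest $c$ such that $h(x,\cdot)\ge c\,d_{S(x)}$ on $\R$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Here $\sigma_k<0$ for all $k<n$, so $S(x)=\{\max_ia_i\}$. To the right of this point the slope is $\sigma_n=1<\delta$.

(ii) All the slopes $\sigma_0<\dots<\sigma_n$ occur, in this order. A nonzero slope of least absolute value therefore belongs to a piece adjacent to $S(x)$, and~\eqref{eq:key} is an equality on that piece. This least absolute value is $\min(\delta,1)$ if $p\notin\In$, and it is $\frac1{n(1-p)}=\delta\le1$ if $p\in\In$.
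\end{proof}

For instance, $n=1$, $p=\frac34$ and $g=0$ give $G(x,s)=\max(s,-3s)$ and $S(x)=\{0\}$, so that $h(x,1)=1$ although $\delta=3$. The discrepancy comes from the step of~\cite{LMA} where the value of the distribution function at the quantile is taken to lie in $\In$: it may also equal $1$. Capping $\delta$ amounts to adding the point $1$ to $\In$.

\subsection{Exact penalization of the lower-level constraint}

The error bound serves in~\cite{LMA} to compare, for $\lambda,\mu>0$, the two problems
\begin{align*}
(P_\mu)\qquad&\min_{(x,\eta)\in\X\times\R}\ f(x)+\mu\max(\eta,0)\qquad\text{s.t.}\quad\eta\in S(x),\\
(P_{\lambda,\mu})\qquad&\min_{(x,\eta)\in\X\times\R}\ f(x)+\mu\max(\eta,0)+\lambda\,h(x,\eta).
\end{align*}
The correction does not affect the conclusion of~\cite[Prop.~5]{LMA}. Indeed, $\max(\cdot,0)$ is nondecreasing, so the usual argument (cf.~\cite[Prop.~2.4.3]{Clarke}) needs the bound only to the left of $S(x)$, where $\delta$ is always valid.

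\begin{proposition}
For every $p\in[0,1)$, $\mu>0$ and $\lambda>\mu/\delta$, the problems $(P_\mu)$ and $(P_{\lambda,\mu})$ have the same optimal value and the same solutions.
\end{proposition}

\begin{proof}
The two objectives agree when $\eta\in S(x)$. So it suffices to show that replacing $\eta\notin S(x)$ by its nearest point $q\in S(x)$ strictly decreases the objective of $(P_{\lambda,\mu})$, that is,
\[
\mu\big(\max(q,0)-\max(\eta,0)\big)<\lambda\,h(x,\eta).
\]
If $q<\eta$, the left side is nonpositive and the right side is positive. Otherwise $\eta<q\le\max_ig(x,\xi_i)$, the last inequality because $\sigma_n>0$. The left side is then at most $\mu(q-\eta)$, while Theorem~\ref{thm:main} gives $\lambda\,h(x,\eta)\ge\lambda\delta(q-\eta)>\mu(q-\eta)$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BF}
J.~V. Burke and M.~C. Ferris.
Weak sharp minima in mathematical programming.
\emph{SIAM Journal on Control and Optimization}, 31(5):1340--1359, 1993.

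\bibitem{CC}
A.~Charnes and W.~W. Cooper.
Chance-constrained programming.
\emph{Management Science}, 6(1):73--79, 1959.

\bibitem{Clarke}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
SIAM, 1990.

\bibitem{LMA}
Y.~Laguel, J.~Malick, and W.~van Ackooij.
Chance constrained problems: a bilevel convex optimization perspective.
arXiv:2103.10832, 2021.

\bibitem{LJJ}
Z.~Li, N.~Jiang, and R.~Jiang.
Solving chance constrained programs via a penalty based difference of convex approach.
arXiv:2603.13129, 2026.

\bibitem{PL}
J.-S. Pang and S.~Leyffer.
On the global minimization of the value-at-risk.
arXiv:math/0401063, 2004.

\bibitem{Prekopa}
A.~Pr\'ekopa.
\emph{Stochastic Programming}.
Kluwer, 1995.

\bibitem{RU}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2:21--42, 2000.

\bibitem{SC}
I.~Steinwart and A.~Christmann.
Estimating conditional quantiles with the help of the pinball loss.
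\emph{Bernoulli}, 17(1):211--225, 2011.

\bibitem{Valadier}
M.~Valadier.
Quantiles as minimizers.
arXiv:1411.2732, 2014.

\end{thebibliography}
\end{document}
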